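\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\km}{k_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dil}{dil}

\title{Federated Multilevel LoRA: Minimax Rates for Convex\\ Fine-Tuning with Heterogeneous Client Ranks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
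\maketitle

\begin{abstract}
In federated low-rank adaptation (LoRA), clients with few resources can run only adapters of small rank. How much can their data contribute to a high-rank model? We answer this question for one adapted matrix under a nuclear-norm constraint, with smooth sample losses and convex client objectives. We propose federated multilevel LoRA (FMLoRA), in which high-rank clients estimate the gradient corrections that low-rank clients cannot compute. We prove a matching lower bound for all algorithms whose clients evaluate losses and gradients only within their rank limits. This determines the minimax error, up to absolute constants, for every rank profile and every level of Hessian dissimilarity. The match requires a sufficiently wide layer, at least as many samples per client as there are clients, and a gradient bound of at least the smoothness constant times the radius. If $N(k)$ clients have rank at least $k$, the effective number of clients is $\min_{k\le \km}kN(k)$. For identically distributed data, unequal ranks are the best use of a rank budget: error $\varepsilon$ requires a total rank, summed over samples, of order $\varepsilon^{-2}\log(1/\varepsilon)$, against $\varepsilon^{-3}$ with equal ranks. A variant that uses only LoRA factor gradients and uploads two vectors per client per round attains the minimax rate up to logarithms.
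\end{abstract}

\section{Introduction}

A single client rarely has enough data to fine-tune a large language model well. Federated fine-tuning lets many clients contribute without pooling their data. Low-rank adaptation (LoRA) \cite{lora} makes this affordable: the base model stays frozen, and each client trains an update $W=BA$ whose rank fits its resources.

These resources differ across clients, and so do the ranks. Federated sketching LoRA (FSLoRA) of Fang et al.\ \cite{fslora} keeps rank-$r$ modules on the server and gives client $i$ a random set of $k_i$ components. It converges to a stationary point of the loss averaged over these sketches, with a bound that depends on the average of $r/k_i$.

\textbf{Challenges.} The purpose of mixing ranks is to combine \emph{the capacity of the strongest clients with the data of all clients}. Convergence of a particular algorithm does not tell us when this is possible. A low-rank client evaluates its gradient at a model different from the server's, and the resulting bias does not average out. High-rank clients can avoid this bias, but they may be few, and their data may differ from everyone else's. Capacity, sample size and data heterogeneity therefore have to be analyzed together.

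\subsection{Contributions}

We consider $N$ clients with $T$ samples each. Sample losses are $L$-smooth, with gradient norm at most $\sigma$ at the base model. Client objectives are convex, their Hessians differ by at most $\tau\le L$, and the adapter has nuclear norm at most $R$. Let $N(k)$ count the clients of rank at least $k$.

\begin{itemize}
\item We determine the minimax excess loss on the original objective. For $T\ge N$, $\sigma\ge LR$ and a sufficiently wide layer, it is, up to absolute constants,
\begin{equation}\label{eq:intro}
\frac{\sigma R}{\sqrt{NT}}+\frac{LR^2}{\sqrt{N_*T}}+\frac{LR^2}{\km}
+R^2\max_{k\le\km}\Big(1-\frac{N(k)}N\Big)\min\Big\{\frac Lk,\frac{\tau}{\sqrt k}\Big\},
\end{equation}
where $N_*=\min_{k\le \km}kN(k)$. Our algorithm, FMLoRA, attains this rate. The lower bound permits unlimited computation and communication.
\item We show that dense messages are unnecessary. Under the same conditions, the rate is attained up to logarithms when clients compute only LoRA factor gradients and upload two vectors per round. No factor $r/k_i$ appears.
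\item We find an optimal rank profile for identically distributed data with $\sigma=LR$. With $k_i=\lfloor N/i\rfloor$ and $T=N$, the average rank is $O(\log N)$, yet the error has the same order as with $N$ unrestricted clients. On this profile, every stationary point of the FSLoRA objective can have constant error.
\end{itemize}

\subsection{Related Works}

\textbf{Federated LoRA with unequal ranks:} HeteroLoRA \cite{cho} pads and truncates the factors, and FlexLoRA \cite{bai} distributes truncated singular value decompositions (SVDs). Since FSLoRA, SeFoRA \cite{sefora} and FedPA-LoRA \cite{fedpa} have obtained nonconvex guarantees with explicit truncation errors. The bound for SeFoRA contains the spectral tail discarded by each client, and it grows as the weight of the highest-rank clients decreases. These are upper bounds for particular algorithms. FjORD \cite{fjord} and PreLort \cite{prelort} train nested submodels and average each parameter segment over the clients that hold it. We also use nested models, but average \emph{differences of gradients} between them. These differences correct the low-rank part of the update as well.

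\textbf{Multilevel and inexact optimization:} Telescoping across fidelities is the idea of multilevel Monte Carlo \cite{giles}. Hu, Chen and He \cite{hch} use it to improve costs from $\varepsilon^{-3}$ to $\widetilde O(\varepsilon^{-2})$ for optimization with biased oracles. Here the available fidelities are fixed by the clients, and different fidelities come with different data. Our basic upper bound uses the inexact-oracle argument of \cite{dgn} and the stochastic analysis of \cite{lan}. Hessian dissimilarity is a standard measure of heterogeneity \cite{as,scaffold}. Our lower bounds use hypercube testing as in \cite{agarwal}, hiding a direction in an exponential packing as in \cite{feldman}, and the imaginary Riesz products of \cite{sz}.

\textbf{Sketching gradients:} Our two-vector variant draws on randomized range finding \cite{hmt} and on deflation as in Hutch++ \cite{hutch}. Its server runs matrix multiplicative weights \cite{tsuda} with a second-order correction \cite{sl}. Carmon et al.\ \cite{carmon} sketch the iterates of matrix multiplicative weights, whereas we sketch the gradients. Li et al.\ \cite{li} derive optimal low-rank projectors given the second moment of the gradient. We do not assume that this moment is known.

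\section{Problem Background}

\subsection{Federated Fine-tuning under Rank Limits}

Let $\ell(W;\xi)$ be the loss on sample $\xi$ when $W\in\R^{m\times n}$ is added to the frozen base weights. We study
\begin{equation}\label{eq:problem}
f^*=\min_{W\in\cB}f(W),\qquad f=\frac1N\sum_{i=1}^Nf_i,\qquad f_i(W)=\E_{\xi\sim\mathcal D_i}\,\ell(W;\xi),
\end{equation}
where $\cB=\{W:\|W\|_*\le R\}$. We write $\|\cdot\|$, $\|\cdot\|_{\op}$ and $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms. The set $\cB$ consists exactly of the products $BA$, of any rank, with $\|B\|^2+\|A\|^2\le 2R$. Losses are defined on the larger region $\cC=\{W:\|W\|\le3R\}$.

\begin{definition}[Rank-limited algorithm]\label{def:model}
Client $i$ has a rank limit $k_i\ge1$ and $T$ samples from $\mathcal D_i$. All samples are independent. An algorithm accesses a sample $\xi$ of client $i$ only by querying $\ell(V;\xi)$ and $\nabla\ell(V;\xi)$ at matrices $V\in\cC$ of rank at most $k_i$. It may be randomized, make any number of adaptive queries, and share all answers. It outputs a matrix in $\cB$.
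\end{definition}

Write $\km=\max_ik_i$, $N(k)=|\{i:k_i\ge k\}|$, and $w(k)=1-N(k)/N$.

\subsection{Why Not Sketch, Drop Clients, or Merge?}\label{sec:existing}

\textbf{Sketching \cite{fslora}} replaces $f$ by $f^{\mathcal S}(B,A)=\frac1N\sum_i\E f_i(BS_iA)$, where $S_i$ has rank at most $k_i$ and mean $I_r$. Although the sketch is unbiased, the solution is biased. Suppose that at least half of the clients have rank one, and that every loss equals $\frac L2\|W-M\|^2$ with $M=\frac R2(e_1e_1^\top+e_2e_2^\top)$. At a stationary point, the derivative under rescaling of $B$ vanishes, so $\sum_i\E\ip{BS_iA-M}{BS_iA}=0$. Hence
\[
\frac{R^2}8\le\frac1N\sum_i\E\|BS_iA-M\|^2=\ip{M-BA}{M}\le\frac R{\sqrt2}\|M-BA\|.
\]
Thus $f(BA)-f^*\ge LR^2/64$. This holds for every global rank and for all fixed, finitely supported sketch distributions, including importance-weighted ones.

\textbf{Dropping clients} permits a common rank $k$, but uses the data of only $N(k)$ clients. Section~\ref{sec:consequences} shows that this can cost a polynomial factor for every choice of $k$.

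\textbf{Merging \cite{flora,spra}} adds the global update to the base weights of each client. Clients then evaluate a high-rank update, so these methods lie outside Definition~\ref{def:model}. Like \cite{fslora}, we keep the base weights unchanged.

\section{Federated Multilevel LoRA}

\subsection{Our Formulation}

For $W\in\cB$ and $j\ge0$, let $V_j$ consist of the leading $2^j-1$ terms of a fixed SVD of $W$. In particular $V_0=0$. Client $i$ can evaluate the levels $j\le J_i=\lfloor\log_2k_i\rfloor$ with one component to spare.

\begin{definition}[Multilevel gradient]
Given one sample $\xi_i$ per client, let $G=\sum_iG_i$, where
\begin{equation}\label{eq:G}
G_i=\frac1N\nabla\ell(0;\xi_i)+\sum_{j=1}^{J_i}\alpha_j\big(\nabla\ell(V_j;\xi_i)-\nabla\ell(V_{j-1};\xi_i)\big),
\qquad
\alpha_j=\begin{cases}1/N(2^j),&\tau^22^j\le L^2,\\ 1/N,&\text{otherwise.}\end{cases}
\end{equation}
\end{definition}

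\textbf{Intuition:} With $\alpha_j=1/N$ at every level, the sum would telescope to each client's gradient at its own truncation. With $\alpha_j=1/N(2^j)$, the clients that reach level $j$ also supply its increment for those that do not. Borrowing an increment removes truncation bias but introduces a bias from the difference in curvature. The two costs balance at rank $(L/\tau)^2$.

\subsection{Decay of the Increments}

Fewer clients reach the higher levels, but the increments at those levels are small.

\begin{lemma}\label{lem:dyadic}
For $W\in\cB$, the numbers $d_j=\|V_j-V_{j-1}\|$ satisfy
\[
\sum_{j\ge1}d_j\le R,\qquad \sum_{j\ge1}2^{j/2}d_j\le3R,\qquad \|W-V_j\|^2=\sum_{l>j}d_l^2 .
\]
\end{lemma}

The second inequality controls all levels together. It is the reason that no logarithm appears in \eqref{eq:intro}. All proofs are in Appendix~\ref{app:proofs}.

\subsection{FMLoRA Algorithm}

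Start from $W^0=0$. Round $t=0,\dots,T-1$ has three steps.
\begin{itemize}
\item \textbf{Truncation.} The server sends client $i$ the leading $2^{J_i}-1$ singular components of $W^t$.
\item \textbf{Local evaluation.} Client $i$ evaluates \eqref{eq:G} on a fresh sample and returns $G_i^t$.
\item \textbf{Aggregation.} The server forms $G^t=\sum_iG_i^t$ and takes $W^{t+1}$ to be the Euclidean projection of $W^t-\gamma G^t$ onto $\cB$.
\end{itemize}
The output is $\widehat W=\frac1T\sum_{t=1}^TW^t$.

\begin{remark}[Rank of the output]
Sample $r$ singular directions of $\widehat W$ independently, in proportion to their singular values. Give each the magnitude $\|\widehat W\|_*$ and average them. This standard construction of Maurey is unbiased and has variance at most $R^2/r$, so it adds at most $LR^2/(2r)$ to the expected loss. Taking $r=\km$ preserves \eqref{eq:intro}.
\end{remark}

\subsection{Reducing the Upload to Two Vectors}\label{sec:two}

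The basic algorithm uploads a dense matrix. The spare component lets us avoid this, since
\[
\nabla_b\,\ell(V_j+bz^\top;\xi)\big|_{b=0}=\nabla\ell(V_j;\xi)z,\qquad
\nabla_a\,\ell(V_j+z'a^\top;\xi)\big|_{a=0}=\nabla\ell(V_j;\xi)^\top z'.
\]
Client $i$ can therefore compute $(G_iz,G_i^\top z')\in\R^{m+n}$ from factor gradients of adapters of rank at most $k_i$.

In \emph{two-vector FMLoRA}, each client answers two such probes per round, one after the other, on the same sample. This takes $4(J_i+1)$ backward passes. The first probe is Gaussian. From the answers, the server builds nested subspaces of geometrically growing dimension. The second probe is drawn from one of the successive increments of these subspaces, chosen uniformly. This is a form of importance sampling, in which directions in the smaller subspaces receive more attention. Appendix~\ref{app:two} specifies the probes and the server update.

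\section{Analysis}

\textbf{Notations:} The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ denotes equality up to such constants. Define
\[
N_*=\min_{k\le\km}kN(k),\qquad
\Phi=\frac L{\km}+\max_{k\le\km}w(k)\min\Big\{\frac Lk,\frac\tau{\sqrt k}\Big\},\qquad
\Gamma=\frac\sigma{\sqrt N}+\frac{3LR}{\sqrt{N_*}}.
\]
Taking $k=1$ shows that $N_*\le N$. Algorithms know the ranks and the parameters $L,\sigma,\tau,R,T$.

\begin{assumption}\label{a:smooth}
Every $\ell(\cdot;\xi)$ has an $L$-Lipschitz gradient on $\cC$, and $\|\nabla\ell(0;\xi)\|\le\sigma$.
\end{assumption}
\begin{assumption}\label{a:convex}
Every $f_i$ is convex on $\cC$. The sample losses need not be convex.
\end{assumption}
\begin{assumption}\label{a:similar}
For all $i,i'$, the map $\nabla f_i-\nabla f_{i'}$ is $\tau$-Lipschitz on $\cC$.
\end{assumption}

The first two assumptions imply the third with $\tau=L$. We therefore take $0\le\tau\le L$, and the endpoint $\tau=L$ imposes no similarity. Even at $\tau=0$, clients may have different gradients and different minimizers.

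\begin{theorem}[Convergence of FMLoRA]\label{thm:upper}
Under Assumptions~\ref{a:smooth}--\ref{a:similar}, FMLoRA with $\gamma=\min\{1/(4L),R/(\Gamma\sqrt T)\}$ satisfies
\[
\E f(\widehat W)-f^*\le\frac{2\sigma R}{\sqrt{NT}}+\frac{5LR^2}{\sqrt{N_*T}}+15R^2\Phi+\frac{2LR^2}T .
\]
\end{theorem}

Let $\mathcal E$ be the minimax value of $\E f(\widehat W)-f^*$, with the infimum over rank-limited algorithms and the supremum over instances satisfying the three assumptions.

\begin{theorem}[Minimax rate]\label{thm:minimax}
Suppose that $\sigma\ge LR$, $T\ge N_*$ and $\min\{m,n\}\ge2\km+3$. If $\tau>0$, suppose also that $n\ge C\km^2(NT+\ln\km)$. Then
\[
\mathcal E\asymp\frac{\sigma R}{\sqrt{NT}}+\frac{LR^2}{\sqrt{N_*T}}+R^2\Phi .
\]
\end{theorem}

\begin{theorem}[Two-vector uploads]\label{thm:two}
Let $\Lambda=\ln(8(m+n)NT)$. Under Assumptions~\ref{a:smooth}--\ref{a:similar}, two-vector FMLoRA satisfies
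\[
\E f(\widehat W)-f^*\le C\Lambda^{5/2}\Big(\frac{\sigma R}{\sqrt{NT}}+\frac{LR^2}{\sqrt{N_*T}}\Big)+CR^2\Phi+C\Lambda\,\frac{\sigma R+LR^2}T .
\]
For $T\ge N$, the last term is dominated by the first.
\end{theorem}

\textbf{Technical highlights of Theorem~\ref{thm:minimax}:} The ball $\cB$ contains points at distance of order $R/\sqrt k$ from every matrix of rank below $k$. Near such a point we place a $k$-dimensional learning problem that only $N(k)$ clients can see. This gives $N_*$. The term $\tau/\sqrt k$ needs a different argument. Taylor expansion from low-rank points determines the values of $f_i-f_{i'}$ to accuracy $O(\tau R^2/k)$, so two objectives that merely agree on all permitted queries cannot give the larger error $\tau R^2/\sqrt k$. In our construction, the descent direction does affect the accessible part of the objectives. Sampling noise hides it among exponentially many other directions, and a Riesz product keeps that noise smooth.

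\textbf{Discussion:} Each term of \eqref{eq:intro} corresponds to one resource. Noise at the base model is averaged over all $N$ clients. Noise in the curvature is averaged over $N_*$ clients, so a full linear speedup needs only about a $1/k$ fraction of clients to reach each rank $k\le\km$. The capacity error is set by the strongest client. Low-rank clients cause an additional persistent error only through the curvature mismatch $\tau$. If half of the clients have rank $k_0$ and the others have larger ranks, similarity reduces the order of this error precisely when $\tau\ll L/\sqrt{k_0}$.

\begin{remark}[Extension to nonconvex losses]\label{rem:nonconvex}
Drop Assumption~\ref{a:convex} and set $\alpha_j=1/N(2^j)$ at every level. Let $K$ divide $T$. Take $K$ Frank--Wolfe steps of size $K^{-1/2}$ from $0$, as in \cite{reddi}, each using the average of $T/K$ multilevel gradients. At a uniformly chosen iterate $W$ among the first $K$, the stationarity gap $\max_{U\in\cB}\ip{\nabla f(W)}{W-U}$ has expectation at most
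\[
\frac{f(0)-f^*+2LR^2}{\sqrt K}+2R\Gamma\sqrt{\frac KT}+6R^2\Big(\frac L{\sqrt{\km}}+\tau\max_{k\le\km}\frac{w(k)}{\sqrt k}\Big).
\]
We do not claim that this bound is optimal.
\end{remark}

\section{Consequences for Rank Profiles}\label{sec:consequences}

\textbf{Comparison with the alternatives:} Take identically distributed data, $\sigma=LR$, $T=N$ and the Zipf profile $k_i=\lfloor N/i\rfloor$. The average rank is at most $1+\ln N$. Since $N(k)=\lfloor N/k\rfloor$, we have $N_*\ge N/2$. The worst-case errors for $\min\{m,n\}\ge2N+3$ are as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Method & Excess loss divided by $LR^2$\\ \hline
Any stationary point of the FSLoRA objective & $\ge 1/64$\\
Any algorithm with a common rank $k$ and the $N(k)$ eligible clients & $\Omega(N^{-2/3})$\\
FMLoRA & $O(N^{-1})$\\
Any algorithm with $N$ clients and no rank limits & $\Omega(N^{-1})$\\ \hline
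\end{tabular}
\end{center}
The first row was proved in Section~\ref{sec:existing}. The second follows from Proposition~\ref{prop:iid} at scales $k+1$ and $1$, which gives $c\max\{1/k,\sqrt k/N\}$. The third is Theorem~\ref{thm:upper}, and the fourth is Proposition~\ref{prop:iid} at scale $1$.

\textbf{Allocating a rank budget:} The average of $r/k_i$ in the FSLoRA bound is smallest when a given budget is divided equally. The minimax rate favors a different allocation. Charge $k_i$ for each sample of client $i$, so that the total cost is $T\sum_ik_i$.

\begin{corollary}\label{cor:budget}
Let all clients share one distribution satisfying Assumptions~\ref{a:smooth} and~\ref{a:convex} with $\sigma=LR$. Let $\varepsilon\le c$ and $\min\{m,n\}\ge C/\varepsilon$. Over all choices of $N$, $T$ and the ranks, the least cost of guaranteeing expected excess loss $\varepsilon LR^2$ is $\Theta(\varepsilon^{-2}\log(1/\varepsilon))$. With equal ranks it is $\Theta(\varepsilon^{-3})$.
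\end{corollary}

\textbf{Ranks independent of the data:} The experiments in \cite{fslora} assign ranks at random. When hardware is unrelated to data and the target is the population loss, no similarity assumption is needed.

\begin{corollary}\label{cor:population}
Fix the ranks, and draw $\mathcal D_1,\dots,\mathcal D_N$ independently from an unknown population of distributions. Let Assumption~\ref{a:smooth} hold with $\sigma\ge LR$, let the population loss be convex, and let $\min\{m,n\}\ge2\km+3$. For every $T\ge1$, the minimax excess population loss is
\[
\asymp\frac{\sigma R}{\sqrt N}+LR^2\max_{k\ge1}\frac1{\sqrt{k(k+N(k))}} .
\]
\end{corollary}

For the Zipf profile this is $\Theta(\sigma R/\sqrt N)$, the same order as without rank limits.

\section{Conclusion}

For smooth convex fine-tuning of a wide layer, and under the conditions of Theorem~\ref{thm:minimax}, we determined how client ranks, sample sizes and data similarity limit the attainable error. The optimal method borrows gradient increments from stronger clients up to rank $(L/\tau)^2$. When client curvatures are close, a small number of high-rank clients lets the system use the data of all the others.

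\section*{Limitations}
The matching bounds concern convex objectives and a single adapted matrix. They treat the loss as a black box, and the lower bound involving $\tau$ needs a width that grows with $NT$. Better rates may be possible at fixed width or with knowledge of the architecture. Our algorithms use spectral decompositions on the server, take no local optimization steps, and require a bound on $\tau$. The two-vector variant reads individual messages, so it does not directly support secure aggregation. The cost in Corollary~\ref{cor:budget} counts adapter rank and excludes the base model. We report no experiments.

\begin{thebibliography}{99}\small
\bibitem{agarwal} A. Agarwal, P. Bartlett, P. Ravikumar, M. Wainwright. Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. \emph{IEEE Trans. Inf. Theory}, 2012.
\bibitem{as} Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. \emph{NeurIPS}, 2015.
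\bibitem{bai} J. Bai et al. Federated fine-tuning of large language models under heterogeneous tasks and client resources. \emph{NeurIPS}, 2024.
\bibitem{carmon} Y. Carmon, J. Duchi, A. Sidford, K. Tian. A rank-1 sketch for matrix multiplicative weights. \emph{COLT}, 2019.
\bibitem{cho} Y. J. Cho et al. Heterogeneous LoRA for federated fine-tuning of on-device foundation models. \emph{EMNLP}, 2024.
\bibitem{dgn} O. Devolder, F. Glineur, Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. \emph{Math. Program.}, 2014.
\bibitem{fslora} W. Fang, D.-J. Han, L. Yuan, S. Hosseinalipour, C. G. Brinton. Federated Sketching LoRA: A flexible framework for heterogeneous collaborative fine-tuning of LLMs. \emph{ICML}, 2026. arXiv:2501.19389.
\bibitem{feldman} V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. \emph{NeurIPS}, 2016.
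\bibitem{giles} M. B. Giles. Multilevel Monte Carlo path simulation. \emph{Oper. Res.}, 2008.
\bibitem{hmt} N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. \emph{SIAM Review}, 2011.
\bibitem{fjord} S. Horv\'ath et al. FjORD: Fair and accurate federated learning under heterogeneous targets with ordered dropout. \emph{NeurIPS}, 2021.
\bibitem{lora} E. Hu et al. LoRA: Low-rank adaptation of large language models. \emph{ICLR}, 2022.
\bibitem{hch} Y. Hu, X. Chen, N. He. On the bias-variance-cost tradeoff of stochastic optimization. \emph{NeurIPS}, 2021.
\bibitem{fedpa} J. Jeon et al. FedPA-LoRA: Product-aligned framework for mitigating aggregation and initialization errors in heterogeneous federated LoRA. arXiv:2608.15381.
\bibitem{scaffold} S. P. Karimireddy et al. SCAFFOLD: Stochastic controlled averaging for federated learning. \emph{ICML}, 2020.
\bibitem{lan} G. Lan. An optimal method for stochastic composite optimization. \emph{Math. Program.}, 2012.
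\bibitem{li} Z. Li, T. Ren, Z. Zhang, X. Chen, Y. Peng. Optimal low-rank stochastic gradient estimation for LLM training. arXiv:2603.20632.
\bibitem{spra} S. Malekmohammadi, K. Kuo, V. Smith, G. Farnadi. Stochastic projections and rank-aware learning rates for federated LoRA. arXiv:2611.13331.
\bibitem{hutch} R. Meyer, C. Musco, C. Musco, D. Woodruff. Hutch++: Optimal stochastic trace estimation. \emph{SOSA}, 2021.
\bibitem{reddi} S. Reddi, S. Sra, B. P\'oczos, A. Smola. Stochastic Frank--Wolfe methods for nonconvex optimization. \emph{Allerton}, 2016.
\bibitem{sz} R. Salem, A. Zygmund. On lacunary trigonometric series. \emph{PNAS}, 1947.
\bibitem{sl} J. Steinhardt, P. Liang. Adaptivity and optimism: An improved exponentiated gradient algorithm. \emph{ICML}, 2014.
\bibitem{tropp} J. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 2012.
\bibitem{tsuda} K. Tsuda, G. R\"atsch, M. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. \emph{JMLR}, 2005.
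\bibitem{flora} Z. Wang et al. FLoRA: Federated fine-tuning large language models with heterogeneous low-rank adaptations. \emph{NeurIPS}, 2024.
\bibitem{prelort} M. Waseem et al. PreLort: Prefix-nested LoRA for federated fine-tuning under rank heterogeneity. arXiv:2606.15963.
\bibitem{sefora} Y. Xia, T. Jahani-Nezhad, M. Bakshi, R. Bitar. SeFoRA: Sketch-aggregated federated low-rank adaptation with heterogeneous client ranks. arXiv:2608.10144.
\end{thebibliography}

\appendix
\section{Proof of the Theoretical Results}\label{app:proofs}

\subsection{Preliminaries}

We use the following standard facts.
\begin{itemize}
\item[(P1)] For $0\le\epsilon\le1$, random signs with means $\epsilon/2$ and $-\epsilon/2$ have KL divergence at most $\epsilon^2$. If two equally likely hypotheses have KL divergence at most $1$, Pinsker's inequality shows that every test errs with probability at least $1/7$.
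\item[(P2)] For symmetric matrices, $\tr e^{Y+Z}\le\tr(e^Ye^Z)$ (Golden--Thompson), and $\tr e^Y$ is monotone in the semidefinite order.
\item[(P3)] For fixed symmetric $Y$ and independent bounded symmetric $Z_p$,
\[
\E\tr\exp\Big(Y+\sum_pZ_p\Big)\le\tr\exp\Big(Y+\sum_p\log\E e^{Z_p}\Big).
\]
This consequence of Lieb's concavity theorem is \cite[Lemma 3.4]{tropp}.
\item[(P4)] If $z$ is a sum of orthonormal vectors with independent uniform signs and $\Pi$ projects onto their span, then $\E zz^\top=\Pi$ and $\E\ip uz^4\le3\|\Pi u\|^4$. By the Khintchine and Minkowski inequalities, $(\E\|Mz\|^q)^{1/q}\le\sqrt q\,\|M\|$ for $q\ge2$.
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:dyadic}}

Let $s_1\ge s_2\ge\cdots$ be the singular values of $W$, padded with zeros. The increment $V_j-V_{j-1}$ contains the indices $2^{j-1}\le q<2^j$. The increments are orthogonal, and each has Frobenius norm at most its nuclear norm. This proves the first and third claims. Also $d_j\le2^{(j-1)/2}s_{2^{j-1}}$, so
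\[
\sum_{j\ge1}2^{j/2}d_j\le\sqrt2\sum_{l\ge0}2^ls_{2^l}\le2\sqrt2\sum_qs_q\le3R.
\]
The middle step uses $2^ls_{2^l}\le2\sum_{2^{l-1}<q\le2^l}s_q$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proposition}\label{prop:oracle}
Fix $W\in\cB$. Let $\bar G=\E G$, $D=\sigma+LR$ and $c_i=\sigma/N+L\sum_{j=1}^{J_i}\alpha_jd_j$. Then:
\begin{enumerate}
\item[(i)] $\|G_i\|\le c_i$, $\sum_ic_i\le D$, $\sum_ic_i^2\le\Gamma^2$, and $\E\|G-\bar G\|^2\le\Gamma^2$.
\item[(ii)] For all $W',U\in\cB$, \ $f(W')-f(U)\le\ip{\bar G}{W'-U}+L\|W'-W\|^2+15R^2\Phi$.
\item[(iii)] $\|\bar G-\nabla f(W)\|^2\le24LR^2\Phi$.
\end{enumerate}
\end{proposition}

\begin{proof}
Assumption~\ref{a:smooth} gives $\|G_i\|\le c_i$. Exactly $N(2^j)$ clients reach level $j$, and $\alpha_j\le1/N(2^j)$. Hence $\sum_ic_i\le\sigma+L\sum_jd_j\le D$. The triangle inequality in $\R^N$ and Lemma~\ref{lem:dyadic} give
\[
\Big(\sum_ic_i^2\Big)^{1/2}\le\frac\sigma{\sqrt N}+L\sum_{j\ge1,\,2^j\le\km}\frac{2^{j/2}d_j}{\sqrt{2^jN(2^j)}}\le\Gamma .
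\]
Independence of the clients gives the variance bound.

Let $j_0$ be the largest $j\ge0$ with $2^j\le\km$ and $\tau^22^j\le L^2$. Put
\[
\widetilde V_i=V_{\max\{J_i,j_0\}},\qquad \widetilde G=\frac1N\sum_i\nabla f_i(\widetilde V_i),\qquad \delta=\frac1N\sum_i\|W-\widetilde V_i\|^2 .
\]
Expand $\bar G$ and $\widetilde G$ in the increments $\Delta_{ij}=\nabla f_i(V_j)-\nabla f_i(V_{j-1})$. Their base terms agree, and so do their terms with $j>j_0$. At a level $j\le j_0$, the first averages $\Delta_{ij}$ over clients with $k_i\ge2^j$, and the second averages it over all clients. The difference is $w(2^j)$ times an average of matrices $\Delta_{ij}-\Delta_{i'j}$, each of norm at most $\tau d_j$. Together with Lemma~\ref{lem:dyadic}, this gives
\begin{equation}\label{eq:bias}
\|\bar G-\widetilde G\|\le\tau\sum_{j=1}^{j_0}w(2^j)d_j,\qquad \delta=\sum_{j>j_0}w(2^j)d_j^2 .
\end{equation}
For $j\le j_0$ we have $\tau w(2^j)\le2^{j/2}\Phi$. For $j>j_0$ we have $Lw(2^j)\le2^j\Phi$, because either $2^j>\km$ or $L/2^j<\tau/2^{j/2}$. Therefore
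\[
\|\bar G-\widetilde G\|\le\min\{3R\Phi,LR\},\qquad L\delta\le9R^2\Phi .
\]
Smoothness and convexity at $\widetilde V_i$ give
\[
f_i(W')-f_i(U)\le\ip{\nabla f_i(\widetilde V_i)}{W'-U}+\tfrac L2\|W'-\widetilde V_i\|^2 .
\]
The average of the last term is at most $L\|W'-W\|^2+L\delta$. Replacing $\widetilde G$ by $\bar G$ costs at most $2R\cdot3R\Phi$, which proves (ii). Finally $\|\widetilde G-\nabla f(W)\|^2\le L^2\delta\le9LR^2\Phi$ and $\|\bar G-\widetilde G\|^2\le3LR^2\Phi$, which prove (iii).
\end{proof}

Let $W^*$ minimize \eqref{eq:problem}. Let $\bar G^t$ be the mean of $G^t$ given the past, and put $E^t=\bar G^t-G^t$. The projection step and Young's inequality give
\begin{align*}
\ip{G^t}{W^{t+1}-W^*}&\le\tfrac1{2\gamma}\big(\|W^t-W^*\|^2-\|W^{t+1}-W^*\|^2-\|W^{t+1}-W^t\|^2\big),\\
\ip{E^t}{W^{t+1}-W^*}&\le\ip{E^t}{W^t-W^*}+\gamma\|E^t\|^2+\tfrac1{4\gamma}\|W^{t+1}-W^t\|^2 .
\end{align*}
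Insert both into (ii) with $W'=W^{t+1}$ and $U=W^*$. Since $L\le1/(4\gamma)$, the coefficient of $\|W^{t+1}-W^t\|^2$ is nonpositive. Also $\E\ip{E^t}{W^t-W^*}=0$. Summing over $t$ and using convexity,
\[
\E f(\widehat W)-f^*\le\frac{R^2}{2\gamma T}+\gamma\Gamma^2+15R^2\Phi\le\frac{2LR^2}T+\frac{3R\Gamma}{2\sqrt T}+15R^2\Phi .
\]
Substituting $\Gamma$ proves the theorem. \qed

\medskip\noindent\emph{Proof of Remark~\ref{rem:nonconvex}.} Part (i) and \eqref{eq:bias} do not use convexity. With $j_0=\lfloor\log_2\km\rfloor$, they show that the averaged gradient $\widehat G$ satisfies
\[
\E\|\widehat G-\nabla f(W)\|\le\Gamma\sqrt{K/T}+3R\Big(L/\sqrt{\km}+\tau\max_{k\le\km}w(k)/\sqrt k\Big).
\]
A step of size $\gamma=K^{-1/2}$ toward a minimizer of $\ip{\widehat G}{\cdot}$ on $\cB$ changes $f$ by at most $-\gamma\,\mathrm{gap}(W)+2\gamma R\|\widehat G-\nabla f(W)\|+2L\gamma^2R^2$. Sum over the $K$ steps and divide by $\gamma K$. \qed

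\subsection{Proof of Theorem~\ref{thm:minimax}}

Fix an integer $k\ge1$ and assume $\min\{m,n\}\ge2k+1$ and $\sigma\ge LR$. Call a client \emph{strong} if $k_i\ge k$, and \emph{weak} otherwise.

\textbf{Coordinates.} Let $\rho=R/(4\sqrt k)$, and let $P$ be the upper left $2k\times2k$ block of $W$. Put
\[
y=\rho^{-1}\Big(P-\frac R{4k}I_{2k}\Big),\qquad x=\rho^{-1}\big(\text{row $2k+1$ of }W\big)\in\R^n .
\]
If $W$ has rank below $k$, then $\|y\|>1$ by the Eckart--Young theorem. Every pair $(0,x)$ with $\|x\|\le2\sqrt k$ is realized by a matrix of nuclear norm at most $R/2+R/2$. On $\cC$ we have $\|x\|\le\kappa:=12\sqrt k$.

\textbf{Building blocks.} Let $H(t)=\E(t-\theta)_+$, where $\theta$ has mean $2$ and a fixed smooth density supported in $[1,3]$. Then $H$ is smooth, convex and nondecreasing. It vanishes for $t\le1$ and equals $t-2$ for $t\ge3$. Also $0\le H'\le1$, and its higher derivatives are bounded. On any Euclidean space, define $g(z)=H(8\|z\|)$. This function is convex, and its gradient and Hessian are bounded by absolute constants.

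We construct functions $\tilde\ell(y,x;\xi)$ whose Hessians on $\cC$, and whose gradients at the point $W=0$, are bounded by absolute constants. We then set
\begin{equation}\label{eq:scale}
\ell=c_0L\rho^2\,\tilde\ell .
\end{equation}
For a small absolute constant $c_0$, Assumption~\ref{a:smooth} holds.

\begin{proposition}[Identical clients]\label{prop:iid}
For every $T\ge1$ and every rank-limited algorithm, there is an instance with identical client distributions and convex sample losses on which
\[
\E f(\widehat W)-f^*\ge\frac{cLR^2}{\sqrt{k(k+TN(k))}} .
\]
\end{proposition}

\begin{proof}
For $z=(y,t)$ with $t\in\R$, and $s\in\{-1,1\}$, let
\[
\phi_s(z)=st+H\big(g(z)-st\big).
\]
This function is convex and has a bounded Hessian. It satisfies $\phi_s\ge st$ everywhere, with equality when $\|z\|\le1/8$. When $\|z\|\ge1$, the argument of $H$ is at least $7\|z\|-2\ge3$, so $\phi_s=8\|z\|-4$ for both signs.

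Let $\epsilon^2=k/(k+TN(k))$, and draw $v$ uniformly from $\{-1,1\}^k$. A sample is a pair $(j,s)$, where $j$ is uniform in $\{1,\dots,k\}$ and $\E[s\mid j]=-\epsilon v_j/2$. Its loss is $\tilde\ell=\phi_s(y,x_j)$. The normalized objective is $\frac1k\sum_j\psi_j(y,x_j)$, where $\psi_j=\E[\phi_s\mid j]$.

Each $\psi_j$ is convex and even in $y$. It is at least $4$ for $\|z\|\ge1$, and it equals $-\epsilon/16$ at $(0,v_j/8)$. It therefore has a minimizer $(0,t_j)$ with $|t_j|<1$. These $k$ minimizers are realized by a single matrix in $\cB$. Since $\psi_j(y,x_j)\ge-\epsilon v_jx_j/2$, every $W\in\cB$ satisfies
\[
f(W)-f^*\ge c_0L\rho^2\,\frac\epsilon{16}\cdot\frac{|\{j\le k:v_jx_j\le0\}|}k .
\]

Reveal $(j,s)$ for every sample of a strong client, and only $j$ for every sample of a weak client. This determines all oracle answers, because weak clients query only points with $\|y\|>1$. Flipping one coordinate of $v$ changes the law of the revealed data by KL divergence at most $TN(k)\epsilon^2/k\le1$. By (P1), the output has $v_jx_j\le0$ with probability at least $1/7$ for each $j$. The expected excess loss is thus at least $cLR^2\epsilon/k$ for some $v$.
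\end{proof}

\begin{proposition}[Different curvatures]\label{prop:het}
If $n\ge Ck^2(NT+\ln k)$, then $\mathcal E\ge cR^2w(k)\min\{L/k,\tau/\sqrt k\}$.
\end{proposition}

\begin{proof}
Put $a=\frac1{12}\min\{\tau/L,k^{-1/2}\}$, so that $a\kappa\le1$.

\emph{Step 1: a packing.} Let $S=2^{NT+2}\kappa^2$. Choose unit vectors $v_1,\dots,v_S\in\R^n$ with $|\ip{v_j}{v_l}|\le1/(4\kappa^2)$ for $j\ne l$. Normalized random sign vectors have this property with positive probability when $n\ge C\kappa^4\ln S$, by Hoeffding's inequality. Any $4\kappa^2$ or fewer of them have a Gram matrix of norm at most $2$. For $\|x\|\le\kappa$, define
\[
I(x)=\{j:|\ip{v_j}x|\ge1\}.
\]
A subset of $I(x)$ of size $2\kappa^2+1$ would give $2\kappa^2+1\le2\|x\|^2$, which is impossible. Hence
\begin{equation}\label{eq:active}
|I(x)|\le2\kappa^2,\qquad\sum_{j\in I(x)}\ip{v_j}u^2\le2\|u\|^2\quad\text{for all }u\in\R^n.
\end{equation}

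\emph{Step 2: the client objectives.} Fix a hidden index $j^*$ and write $t=\ip{v_{j^*}}x$. Let $\widetilde H(t)=t+H(-t)$. This function is convex and at least $-2$, and $H-\widetilde H$ is bounded on $\R$. The normalized objectives of strong and weak clients are
\[
F^{\rm s}=H\big(g(y)+aH(t)\big),\qquad F^{\rm w}=H\big(g(y)+a\widetilde H(t)\big)-at .
\]
Both are convex. For either inner function $A$,
\[
\nabla^2(H\circ A)=H''(A)\nabla A\nabla A^\top+H'(A)\nabla^2A .
\]
The two inner functions have bounded gradients and Hessians. They differ by $O(a)$ in value, gradient and Hessian. Thus $F^{\rm s}$ and $F^{\rm w}$ have bounded Hessians, and $\|\nabla^2F^{\rm s}-\nabla^2F^{\rm w}\|_{\op}\le Ca$. After the scaling \eqref{eq:scale}, Assumptions~\ref{a:convex} and~\ref{a:similar} hold. When $\|y\|>1$ we have $g(y)>6$, so the outer function is affine and
\begin{equation}\label{eq:weak}
F^{\rm w}=g(y)-2+aH(-t).
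\end{equation}

\emph{Step 3: the sample losses.} Each sample carries a sign vector $s\in\{-1,1\}^S$ with $s_{j^*}=1$ and all other signs independent and uniform. Define
\begin{gather*}
\zeta_j(x)=aH(\ip{v_j}x),\qquad Z_s(x)=\operatorname{Im}\prod_{j=1}^S\big(1+\mathrm is_j\zeta_j(x)\big),\\
r(u,\zeta)=H(u+\zeta)-H(u)-\zeta H'(u).
\end{gather*}
The sample losses are
\begin{align*}
\tilde\ell^{\rm s}&=H(g(y))+H'(g(y))Z_s(x)+\sum_js_j\,r\big(g(y),\zeta_j(x)\big),\\
\tilde\ell^{\rm w}&=F^{\rm w}(y,x)-\zeta_{j^*}(-x)+Z_s(-x).
\end{align*}
Independence gives $\E Z_s=\zeta_{j^*}$, so their means are $F^{\rm s}$ and $F^{\rm w}$.

We check that they are uniformly smooth on $\cC$. Let dots denote derivatives along a unit direction $(\dot y,\dot x)$. If $j\notin I(x)$, then $\zeta_j$ vanishes near $x$. By \eqref{eq:active} and Cauchy--Schwarz,
\begin{equation}\label{eq:zeta}
\sum_j\zeta_j^2\le2a^2\kappa^2\le2,\qquad\sum_j|\dot\zeta_j|\le2a\kappa\le2,\qquad\sum_j|\ddot\zeta_j|\le C .
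\end{equation}
Every subproduct in $Z_s$ has modulus at most $\exp(\frac12\sum_j\zeta_j^2)\le e$. The product rule now bounds $|Z_s|$, $|\dot Z_s|$ and $|\ddot Z_s|$ by absolute constants.

By Taylor's theorem, $r$, $\partial_ur$ and $\partial_u^2r$ are $O(\zeta^2)$. The derivatives $\partial_\zeta r$, $\partial_u\partial_\zeta r$ and $\partial_\zeta^2r$ are bounded. So the second directional derivative of $r(g,\zeta_j)$ has magnitude at most $C(\zeta_j^2+|\dot\zeta_j|+|\ddot\zeta_j|)$, and the sum over $j$ is bounded by \eqref{eq:zeta}. Both sample losses therefore have bounded Hessians. Near $W=0$ both equal $g(y)-2$, which has a bounded gradient.

\emph{Step 4: the index is hidden.} Given $s$, the function $\tilde\ell^{\rm s}$ does not depend on $j^*$. By \eqref{eq:weak}, $\tilde\ell^{\rm w}=g(y)-2+Z_s(-x)$ on the open set $\|y\|>1$, which contains every query of a weak client. Hence the coordinate $\widehat x$ of the output is a function only of the $NT$ sign vectors and the internal randomness.

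Let $\mathbb P_j$ be their law when $j^*=j$, and let $\mathbb P_0$ be their law when all signs are uniform. The density of $\mathbb P_j$ with respect to $\mathbb P_0$ is at most $2^{NT}$. By \eqref{eq:active},
\[
\frac1S\sum_j\mathbb P_j\big(j\in I(\widehat x)\big)\le\frac{2^{NT}}S\,\E_0|I(\widehat x)|\le\frac12 .
\]
Choose $j^*$ for which this probability is at most $1/2$.

\emph{Step 5: the error.} Since $H\ge0$, the normalized objective $(1-w(k))F^{\rm s}+w(k)F^{\rm w}$ is at least $-w(k)at$. With probability at least $1/2$, the output has $t<1$. At the feasible point $y=0$, $x=2\sqrt k\,v_{j^*}$, both inner functions are at most $1$, and the objective equals $-2w(k)a\sqrt k$. Thus
\[
\E f(\widehat W)-f^*\ge\tfrac12c_0L\rho^2w(k)a(2\sqrt k-1)\ge cR^2w(k)\min\{L/k,\tau/\sqrt k\}. \qedhere
\]
\end{proof}

We now prove the theorem. Since $T\ge N_*$, we have $1/T\le1/\sqrt{N_*T}$, and Theorem~\ref{thm:upper} gives the upper bound. For the lower bound it suffices to obtain each of the four terms in \eqref{eq:intro} separately.

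For the first, give all clients the loss $\sigma sW_{11}$, where the sign $s$ has mean $\pm1/(2\sqrt{NT})$. By (P1), the error is at least $c\sigma R/\sqrt{NT}$. For the second, choose $k\le\km$ with $kN(k)=N_*$. Then $k\le N_*\le TN(k)$, and Proposition~\ref{prop:iid} gives $cLR^2/\sqrt{N_*T}$. For the third, apply the same proposition with $k=\km+1$. The fourth vanishes if $\tau=0$, and otherwise follows from Proposition~\ref{prop:het} at the maximizing $k$. \qed

\subsection{Proof of Theorem~\ref{thm:two}}\label{app:two}

A \emph{density matrix} is a positive semidefinite matrix of trace one. We first construct a sketch for a stream of symmetric matrices.

\textbf{Sketching a stream.} Let $M_1,\dots,M_P$ be symmetric, with $P\ge2$ and $\|M_p\|\le\beta$. Let $X_1,\dots,X_P$ be density matrices, and put $h=\lceil\log_2P\rceil$. Both sequences may be random. The first probe returns $a_p=M_pg_p$, where $g_p$ is standard Gaussian and independent of $(M_s,X_s)_{s\le p}$ and $(g_s)_{s<p}$.

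Define subspaces recursively by $\mathcal V_{p,0}=\{0\}$ and, for $1\le j\le h$,
\[
\mathcal V_{p,j}=\mathcal V_{p,j-1}+\operatorname{span}\big\{Q_{s,j}a_s:\ s<p,\ \lceil s/2^j\rceil=\lceil p/2^j\rceil\big\}.
\]
At $j=h$, also add $P$ leading eigenvectors of $X_p$, or all of them if there are fewer than $P$. Here $Q_{p,j}$ projects onto $\mathcal V_{p,j}^\perp$. The projector $\Pi_{p,j}=Q_{p,j-1}-Q_{p,j}$ has rank at most $2^{j+1}$.

For the second probe, draw $j$ uniformly from $\{1,\dots,h\}$. Let $z$ be the sum of an orthonormal basis of the range of $\Pi_{p,j}$ with fresh uniform signs. Query $M_pz$ and put
\[
y=\tfrac12(Q_{p,j-1}+Q_{p,j})M_pz,\qquad\widehat M_p=h(yz^\top+zy^\top).
\]
Write $\E'$ for expectation over the second probe only, and let $E_p=Q_{p,h}M_pQ_{p,h}$.

\begin{lemma}\label{lem:stream}
For every $q\ge2$ and every deterministic unit vector $u$:
\begin{enumerate}
\item[(a)] $\E'\widehat M_p=M_p-E_p$ and $\|E_pX_p^{1/2}\|\le\beta/\sqrt P$.
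\item[(b)] $(\E'\|\widehat M_p\|_{\op}^q)^{1/q}\le4h\beta\sqrt{qP}$.
\item[(c)] $\sum_p\E|u^\top E_pu|\le2\beta\sqrt P$ and $\sum_p\E\|\widehat M_pu\|^2\le25h^2\beta^2P$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $j$, the mean of $yz^\top+zy^\top$ is $Q_{p,j-1}M_pQ_{p,j-1}-Q_{p,j}M_pQ_{p,j}$. These terms telescope. The range of $Q_{p,h}$ is orthogonal to the leading eigenvectors of $X_p$, so $\|Q_{p,h}X_p^{1/2}\|_{\op}^2\le1/P$. This proves (a). Part (b) follows from $\|z\|^2\le2^{h+1}\le4P$ and (P4).

For (c), fix $j\ge1$ and a block of indices with the same value of $\lceil p/2^j\rceil$. The vectors $Q_{p,j}a_p$ in this block are mutually orthogonal. Bessel's inequality gives
\[
\sum_{p\text{ in the block}}\frac{\ip{M_pQ_{p,j}u}{g_p}^2}{\|M_pg_p\|^2}\le1,
\]
where $0/0=0$. The pair $(M_p,Q_{p,j})$ is independent of $g_p$. By Cauchy--Schwarz, the conditional mean of the $p$th term is at least
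\[
\beta^{-2}\big(\E_{g_p}|\ip{M_pQ_{p,j}u}{g_p}|\big)^2=\frac2{\pi\beta^2}\|M_pQ_{p,j}u\|^2 .
\]
There are at most $2^{h-j}$ blocks, so
\begin{equation}\label{eq:bessel}
\sum_p\E\|M_pQ_{p,j}u\|^2\le\frac\pi2\beta^22^{h-j}.
\end{equation}
For $j=0$ this holds trivially. Taking $j=h$ and using Cauchy--Schwarz proves the first part of (c).

Next, $\|\widehat M_pu\|^2\le2h^2(\|y\|^2\ip zu^2+\|z\|^2\ip yu^2)$. Given $j$, (P4) and Cauchy--Schwarz yield
\begin{align*}
\E_z\|y\|^2\ip zu^2&\le3\beta^2,\\
\E_z\|z\|^2\ip yu^2&\le2^j\big(\|M_pQ_{p,j-1}u\|^2+\|M_pQ_{p,j}u\|^2\big).
\end{align*}
Sum over $p$, apply \eqref{eq:bessel}, and average over $j$. Since $2^h\le2P$, the total is at most $2h^2(3+3\pi)\beta^2P\le25h^2\beta^2P$.
\end{proof}

\textbf{The algorithm.} Let $\dil(G)=\left(\begin{smallmatrix}0&G\\G^\top&0\end{smallmatrix}\right)$. By Section~\ref{sec:two}, one probe computes a product with $\dil(G_i^t)$. The server starts from the zero matrix $Y^0$ of order $m+n$ and sets
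\[
X^t=\frac{e^{Y^t}}{\tr e^{Y^t}},\qquad W^t=2R\cdot(\text{upper right $m\times n$ block of }X^t).
\]
This map sends the density matrices onto $\cB$, and $R\ip{\dil(G)}{X^t}=\ip G{W^t}$.

The server knows the bounds $c_i$ of Proposition~\ref{prop:oracle} at $W^t$. It assigns $\dil(G_i^t)$ to stream $b$, where $b$ is the largest integer in $[0,\lceil\log_2N\rceil]$ with $c_i^2\le\Gamma^22^{-b}$. Since $\sum_ic_i^2\le\Gamma^2$, stream $b$ receives at most $2^{b+1}$ matrices per round. Pad it to this number with zero matrices, and attach the density matrix $X^t$ to every entry of round $t$. Stream $b$ then has parameters
\[
P=2^{b+1}T,\qquad\beta=\sqrt2\,\Gamma2^{-b/2},\qquad\beta\sqrt P=\nu:=2\Gamma\sqrt T .
\]
There are $O(\Lambda)$ streams, each with $h=O(\Lambda)$, and at most $8NT$ entries in total.

The subspaces of round $t$ do not depend on its second probes. All first probes of a round can therefore run in parallel, followed by all second probes. The server updates
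\[
Y^{t+1}=Y^t+\sum_{p\text{ in round }t}Z_p,\qquad Z_p=-\eta\widehat M_p-\eta^2\widehat M_p^2,\qquad\eta=\frac1{C_1(D+\Lambda^{3/2}\nu)},
\]
where the sum covers all streams and $C_1$ is a large absolute constant. The output is $\widehat W=\frac1T\sum_{t=0}^{T-1}W^t$.

\textbf{One round.} For all real $x$ we have $e^{x-x^2}\le1+x+|2x|^\Lambda$. For $x\ge-1/2$ this follows from $\ln(1+x)\ge x-x^2$. For $x<-1/2$, the left side is at most $1$ and the right side is at least $1$. By Lemma~\ref{lem:stream}(b) and the choice of $\eta$, $\E'\|2\eta\widehat M_p\|_{\op}^\Lambda\le e^{-\Lambda}$. Since $\log A\preceq A-I$ for $A\succ0$,
\[
\log\E'e^{Z_p}\preceq e^{-\Lambda}I-\eta(M_p-E_p).
\]
Let $\Psi(Y)=\ln\tr e^Y$ and $\Omega^t=\sum_{p\text{ in round }t}E_p$. The second probes of a round are conditionally independent. Jensen's inequality, (P3) and (P2) give
\[
\E'\Psi(Y^{t+1})\le\Psi\big(Y^t-\eta(\dil(G^t)-\Omega^t)\big)+1/T .
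\]
Put $G^*=\nabla f(W^*)$, $\lambda=\|G^*\|_{\op}\le D$, and $K^t=\dil(G^t)-\Omega^t+\lambda I$. Since $\sum_ic_i\le D$, we have $\|\eta K^t\|_{\op}\le3\eta D\le1$, and hence $e^{-\eta K^t}\preceq I-\eta K^t+\eta^2(K^t)^2$. Applying (P2) and cancelling the shift by $\lambda$,
\begin{equation}\label{eq:round}
\E'\Psi(Y^{t+1})\le\Psi(Y^t)-\frac\eta R\ip{G^t}{W^t}+\eta\ip{\Omega^t}{X^t}+\eta^2\|K^t(X^t)^{1/2}\|^2+\frac1T .
\end{equation}

\textbf{The error terms.} Each stream has $P/T$ entries per round, so Lemma~\ref{lem:stream}(a) gives
\[
|\ip{\Omega^t}{X^t}|\le\|\Omega^t(X^t)^{1/2}\|\le C\Lambda\nu/T .
\]
Let $e_t=f(W^t)-f^*$ and $K^*=\dil(G^*)+\lambda I$. Then $0\preceq K^*\preceq2DI$. Optimality of $W^*$ gives $\ip{G^*}{W^*}=-R\lambda$, and therefore
\[
\|K^*(X^t)^{1/2}\|^2\le2D\ip{K^*}{X^t}=\frac{2D}R\ip{G^*}{W^t-W^*}\le\frac{2D}Re_t .
\]
The function $f-\ip{G^*}{\cdot}$ is minimized over $\cC$ at $W^*$. A gradient step of size $1/L$ for this function, started at $W^t$, stays in $\cC$. The descent inequality thus gives $\|\nabla f(W^t)-G^*\|^2\le2Le_t$. Now write $K^t=K^*+\dil(G^t-G^*)-\Omega^t$ and use Proposition~\ref{prop:oracle}(i),(iii). Since $L\le D/R$,
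\[
\E\|K^t(X^t)^{1/2}\|^2\le C\Big(\frac DR\,\E e_t+\Gamma^2+LR^2\Phi+\frac{\Lambda^2\nu^2}{T^2}\Big).
\]

\textbf{Summation.} Choose a deterministic density matrix $X^*$ that maps to $W^*$. Applying Lemma~\ref{lem:stream}(a),(c) to its eigenvectors in every stream gives
\[
\E\Psi(Y^T)\ge\E\ip{Y^T}{X^*}\ge-\frac\eta R\sum_t\E\ip{G^t}{W^*}-C\eta\Lambda\nu-C\eta^2\Lambda^3\nu^2 .
\]
Sum \eqref{eq:round}, using $\Psi(Y^0)=\ln(m+n)$ and $T\Gamma^2=\nu^2/4$. We obtain
\[
\sum_t\E\ip{G^t}{W^t-W^*}\le\frac{2R\Lambda}\eta+CR\Lambda\nu+C\eta R\Lambda^3\nu^2+C\eta D\sum_t\E e_t+C\eta LR^3\Phi T,
\]
where $C$ does not depend on $C_1$. By Proposition~\ref{prop:oracle}(ii) with $W'=W^t$, the left side is at least $\sum_t\E e_t-15R^2\Phi T$. Choose $C_1$ so that $C\eta D\le1/2$. Then
\[
\sum_t\E e_t\le C\big(\Lambda RD+\Lambda^{5/2}R\nu+R^2\Phi T\big).
\]
Dividing by $T$ and using convexity completes the proof. \qed

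\subsection{Proofs of the Corollaries}

\emph{Corollary~\ref{cor:budget}.} Take the Zipf profile with $N=T=\lceil C/\varepsilon\rceil$. By Theorem~\ref{thm:upper} it attains the required error, at cost at most $N^2(1+\ln N)$. For equal ranks, one client with rank $\lceil C/\varepsilon\rceil$ and $\lceil C/\varepsilon^2\rceil$ samples suffices.

Conversely, let $c_1$ be the constant in Proposition~\ref{prop:iid}. For every $k\le c_1/(2\varepsilon)$, that proposition forces $k(k+TN(k))\ge c_1^2/\varepsilon^2$. Hence $TN(k)\ge3c_1^2/(4k\varepsilon^2)$. Since $\sum_ik_i=\sum_kN(k)$, summing over $k$ gives the first lower bound. With equal ranks, the same inequalities force a rank of at least $\lfloor c_1/(2\varepsilon)\rfloor$ and $NT\ge3c_1^2/(4\varepsilon^2)$. \qed

\medskip\noindent\emph{Corollary~\ref{cor:population}.} Write $\theta$ for the maximum in the statement. It is attained at some $k\le\km+1$. For the lower bound, let each client distribution be a point mass at one draw from the hard distribution. Further samples from that client then carry no information. Proposition~\ref{prop:iid} and the linear instance in the proof of Theorem~\ref{thm:minimax} apply with $T=1$.

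For the upper bound, use one sample from each client. These samples are independent draws from the population mixture. Let $K$ be the largest $k$ with $N(k)\ge k$. Sort the clients by decreasing rank and form $\lfloor N/K\rfloor$ consecutive groups of size $K$. Treat each group as one client with $K$ samples, whose rank is the minimum of $K$ and the ranks in the group. For $k\le K$, the number of groups of rank at least $k$ is $\lfloor N(k)/K\rfloor\ge N(k)/(2K)$. Theorem~\ref{thm:upper}, with $\tau=0$ and $K$ rounds, gives error at most
\[
C\Big(\frac{\sigma R}{\sqrt N}+LR^2\max_{k\le K}\frac1{\sqrt{kN(k)}}+\frac{LR^2}K\Big).
\]
For $k\le K$ we have $N(k)\ge k$, so the maximum is at most $\sqrt2\,\theta$. Since $N(K+1)\le K$, also $1/K\le2\sqrt2\,\theta$. \qed

\end{document}
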